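# Minimax optimality of the Sobolev penalty under perturbations of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y_i=g_0(z_i)+W_i$ with $\int|g_0^{(s)}|^2\le M^2$, least squares with a multiple of $\int|g^{(s)}|^2$ as penalty converges at the usual rate for every design, but misses Pinsker's constant. We ask whether another penalty does better if it, too, must serve more than one design. Let $k$ points of a given design be free to move, where $n^{2s/(2s+1)}\ll k\ll n$. We show that the Sobolev penalty is then asymptotically minimax, constant included, among all quadratic penalties. The same holds over the class of all designs. Pinsker's constant is attained by a quadratic penalty if $k\ll n^{2s/(2s+1)}$, and by a convex penalty whenever $k\ll n$.

**1. Introduction.** Let observations

$$Y_i=g_0(z_i)+W_i,\quad i=1,\dots,n,$$

be taken at a design $z=(z_1,\dots,z_n)\in\mathcal Z^n$, ties allowed. The errors are independent, with mean zero, variance $\sigma^2>0$ and fourth moments at most $K$. We write $Q=Q_z$ for the empirical measure of the design and $\|\cdot\|_Q$ for the norm of $L_2(Q)$. The estimators we study are

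$$\hat g=\arg\min_g\Big\{\frac1n\sum_{i=1}^n(Y_i-g(z_i))^2+\mathrm{pen}^2(g)\Big\}.$$

For $\mathcal Z=[0,1]$, van de Geer (2001) considers penalties built from $I_s^2(g)=\int_0^1|g^{(s)}|^2$. The simplest, $\theta I_s^2(g)$, gives the smoothing spline. These penalties do not refer to the design, and her bounds hold for every design. She compares the bounds with the exact minimax constant of Pinsker (1980) and Nussbaum (1985), and concludes that Nussbaum's weights make a better quadratic penalty.

Those weights, however, are computed for one particular design. This suggests a question that we have not found in the literature: *which penalty is best when the same penalty has to be used for a class of designs?* The question arises whenever a kernel or a prior is specified before the design is known exactly.

Let $\mathcal B(z,k)$ be the set of designs that differ from $z$ in at most $k$ entries, and put $r=n^{-2s/(2s+1)}$. Our answer is as follows.

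* If $1/r\ll k\ll n$, no quadratic penalty improves to first order on the Sobolev penalty over $\mathcal B(z,k)$, whatever $z$ is (Theorem 3.2). Nor does one over the class of all designs (Corollary 3.4).
* A quadratic penalty that attains Pinsker's constant at the equidistant design loses even the rate $r$ on such a neighbourhood (Theorem 3.5).
* The linear minimax risk at $z$ is attained throughout $\mathcal B(z,k)$ by a quadratic penalty if $k\ll1/r$, and by a convex penalty if $k\ll n$ (Theorem 3.6).

The rest of this section fixes notation and recalls the theory for a single design. Section 2 gives two inequalities valid on any set $\mathcal Z$. Section 3 applies them to Sobolev classes, and Section 4 discusses related work.

A penalty maps the real functions on $\mathcal Z$ to $[0,\infty]$. It may depend on $n,s,M,\sigma,K$ and on the class of designs, but not on which member of the class is used.

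**Definition.** *A penalty is quadratic if the set where it is finite is a linear space, on which it is a quadratic form. The form it induces on $L_2(Q)$ is $v\mapsto\inf\{\mathrm{pen}^2(g): g=v \text{ on the support of } Q\}$.*

We assume no continuity, locality or translation invariance. Only fitted values enter the loss, so we define the estimator by minimizing over these, with the induced form as penalty. This form has orthonormal eigenvectors $\psi_j$ and eigenvalues $0\le p_1\le p_2\le\dots\le\infty$. Finite lists of eigenvalues are always continued by $\infty$. Regard $Y$ as an element of $L_2(Q)$ by averaging over ties. Then $\hat g=A_QY$, where $A_Q\psi_j=\psi_j/(1+p_j)$.

Fix a quadratic penalty $I^2$ that describes the model, such as $I_s^2$, and define

$$R(\mathrm{pen},z)=\sup_{I(g_0)\le M}\mathbf E\|\hat g-g_0\|_Q^2,\qquad \bar R(\mathrm{pen},z,k)=\sup_{z'\in\mathcal B(z,k)}R(\mathrm{pen},z').$$

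For a quadratic penalty,

$$R(\mathrm{pen},z)=M^2b(Q)+\frac{\sigma^2}{n}\operatorname{tr}A_Q^2,\qquad b(Q)=\sup_{I(g)\le1}\|g-A_Qg\|_Q^2. \tag{1.1}$$

Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of the form induced by $I^2$ (Demmler and Reinsch (1975)), and let $N_Q(x)=\#\{j:\mu_j<x\}$. Put

$$S_Q(\theta)=\sum_j(1+\theta\mu_j)^{-2},\qquad L_Q(\theta)=\sum_j\Big(1-\tfrac12\sqrt{\theta\mu_j}\Big)_+^2,$$

$$R_S(z)=\inf_{\theta>0}\Big\{\frac{M^2\theta}4+\frac{\sigma^2}nS_Q(\theta)\Big\},\qquad R_L(z)=\inf_{\theta>0}\Big\{\frac{M^2\theta}4+\frac{\sigma^2}nL_Q(\theta)\Big\}.$$

Here $R_S$ is the standard risk bound for the best smoothing spline, and $R_L\le R_S$. The next theorem is from Speckman (1985).

**Theorem 1.1.** *Let $I=I_s$. The minimax risk among linear estimators at the design $z$ is $R_L(z)$. For the equidistant design $z_i=(2i-1)/(2n)$ and each fixed $x>0$, one has $N_Q(x/r)\sim x^{1/2s}nr/\pi$.*

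For the equidistant design, dominated convergence (see Lemma 3.1) gives

$$R_L(z)\sim\big(M^2(2s+1)\big)^{\frac1{2s+1}}\Big(\frac{\sigma^2s}{\pi(s+1)}\Big)^{\frac{2s}{2s+1}}r,\qquad \frac{R_S(z)}{R_L(z)}\to\Big(\frac{\pi(s+1)(4s^2-1)}{2^{3+1/s}s^4\sin(\pi/2s)}\Big)^{\frac{2s}{2s+1}}. \tag{1.2}$$

The first expression is Pinsker's bound. The ratio is about $1.115$ for $s=1$ and $1.083$ for $s=2$.

**2. Quadratic penalties.** In this section $\mathcal Z$ and $I$ are arbitrary. The definitions of $A_Q$ and $b(Q)$ make sense for any measure $Q$ with finite support. Replacing $Q$ by $tQ$ amounts to repeating each observation $t$ times.

The first result is of Gauss–Markov type. Among quadratic penalties obeying a given bound on the bias at all such measures, a multiple of $I^2$ has the smallest variance at each of them.

**Theorem 2.1.** *Let $\theta>0$. The penalty $\theta I^2$ has $b(Q)\le\theta/4$ for every $Q$. Conversely, fix $Q$ and suppose that a quadratic penalty has $b(tQ)\le\theta/4$ for all $t>0$. Then $p_j\le\theta\mu_j$ for all $j$. Hence*

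$$\operatorname{tr}A_Q^2\ge S_Q(\theta),$$

*with equality only if the penalty gives the same fitted values at $Q$ as $\theta I^2$.*

**Proof.** The first claim follows from $x^2/(1+x)^2\le x/4$, applied to $x=\theta\mu_j$.

For the converse, let $\mu_j<\infty$. The span of the first $j$ eigenvectors belonging to $I^2$ contains a unit vector $u$ orthogonal to $\psi_1,\dots,\psi_{j-1}$. Since $A_{tQ}\psi_i=t\psi_i/(t+p_i)$,

$$\frac{t}{(1+t/p_j)^2}\le\|u-A_{tQ}u\|_{tQ}^2\le\frac{\theta\mu_j}4. \tag{2.1}$$

The supremum of the left side over $t$ is $p_j/4$.

If the traces agree, then $p_j=\theta\mu_j$ for all $j$. Suppose that $\psi_1,\dots,\psi_{j-1}$ are also the first eigenvectors belonging to $I^2$, and take $u$ to be the next one. If $0<\mu_j<\infty$, equality holds in (2.1) at $t=p_j$, so $u$ lies in the eigenspace of $p_j$. The same conclusion is immediate if $\mu_j=0$. We may thus take $\psi_j=u$ and continue. Once $\mu_j=\infty$, both estimators vanish on the remaining directions. □

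Inequality (2.1) says that $1/p_j\ge 2/\sqrt{t\theta\mu_j}-1/t$. For a single $t$, the positive part of the right side is Pinsker's choice of $1/p_j$. The Sobolev penalty is the envelope of these choices.

With $n$ fixed, we can rescale the design only on a small set, and only by integer multiplicities. We therefore need a local version of the theorem.

For $C\subset\mathcal Z$, let $A_C$ be the diagonal block of $A_Q$ belonging to $C$. Minimizing first over the values outside $C$ shows that $A_C=(1+P_C)^{-1}$, where

$$P_C(v)=\inf\Big\{\mathrm{pen}^2(g)+\int_{\mathcal Z\setminus C}g^2\,dQ:\ g=v\text{ at the design points in }C\Big\}. \tag{2.2}$$

Let $p_j^C$ and $\psi_j^C$ be the eigenvalues and eigenvectors of $P_C$ in $L_2(Q|_C)$. Let $\mathcal H_C$ be a linear space of functions that vanish outside $C$ and satisfy $\sup|u|\le I(u)<\infty$. Denote by $\mu_j^C$ the eigenvalues of the form induced by the restriction of $I^2$ to $\mathcal H_C$. Write $n_C=nQ(C)$.

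**Lemma 2.2.** *Let $T$ be a positive integer. Suppose that at least $Tn_C$ entries of $z$ equal some $x_0\notin C$, and that $b(Q_{z'})\le\beta$ for all $z'\in\mathcal B(z,Tn_C)$. Then, for integers $1\le j<D$ with $p_j^C>0$,*

$$\min(p_j^C,T)\le\Big\{\beta\Big(2+\frac T{p_{D+1}^C}\Big)^2+\frac{2D^2T}n\Big\}\mu_{j+1}^C.$$

**Proof.** Put $t=\min(p_j^C,T)$. We may assume $\mu_{j+1}^C<\infty$. Take $x>\mu_{j+1}^C$ and a space $V\subset\mathcal H_C$ of dimension $j+1$ on which $I^2(u)<x\|u\|_Q^2$ for $u\ne0$. Let $E$ be the span of the $\psi_i^C$ with $i\le D$.

We first construct a design that imitates $tQ$ on $C$. For weights $w_i\in[0,T]$, indexed by the $i$ with $z_i\in C$, write $\|f\|_w^2=n^{-1}\sum w_if(z_i)^2$. The requirement that $\|f\|_w^2=t\|f\|_Q^2$ for all $f\in E\cup V$ consists of at most $2D^2$ linear equations. It is met by $w\equiv t$. A vertex of the resulting polytope has at most $2D^2$ coordinates outside $\{0,T\}$. Set these to zero. For functions on $C$ we then have

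$$\|f\|_w^2\le T\|f\|_Q^2\ \text{ for all }f,\qquad \|f\|_w^2\le t\|f\|_Q^2\ \text{ for }f\in E, \tag{2.3}$$

$$\|u\|_w^2\ge t\|u\|_Q^2-\frac{2D^2T}nI^2(u)\ \text{ for }u\in V. \tag{2.4}$$

If $w_i=0$, move observation $i$ to $x_0$. If $w_i=T$, move $T-1$ observations from $x_0$ to $z_i$. This gives a design in $\mathcal B(z,Tn_C)$. Its measure $Q'$ has norm $\|\cdot\|_w$ on $C$ and agrees with $Q$ outside $C\cup\{x_0\}$.

Let $P$ be the form induced by the penalty on the support of $Q$. For $u\in V$, choose a minimizer $g$ of $\|u-g\|_{Q'}^2+P(g)$ that depends linearly on $u$, and let $v=g|_C$. As $\dim V=j+1$, there is a $u\neq0$ for which $g(x_0)=0$ and $v\perp\psi_1^C,\dots,\psi_{j-1}^C$. The normal equation $\langle u-g,g\rangle_{Q'}=P(g)$ now reads

$$\langle u-v,v\rangle_w=P(g)+\int_{\mathcal Z\setminus C}g^2\,dQ\ge P_C(v).$$

Write $v=v_1+v_2$ with $v_1\in E$ and $v_2\perp E$, and put $\rho=1+T/p_{D+1}^C$. By (2.3) and Cauchy–Schwarz,

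$$\|v\|_w^2\le\big(\sqrt t\,\|v_1\|_Q+\sqrt T\,\|v_2\|_Q\big)^2\le\rho P_C(v)\le\rho\|u-v\|_w\|v\|_w.$$

Since $g=A_{Q'}u$ on the support of $Q'$, it follows that

$$\|u\|_w\le(1+\rho)\|u-v\|_w\le(1+\rho)\sqrt\beta\,I(u).$$

Insert this in (2.4), use $I^2(u)<x\|u\|_Q^2$, and let $x\downarrow\mu_{j+1}^C$. □

**3. Sobolev classes.** From now on $\mathcal Z=[0,1]$ and $I=I_s$. The positive integer $s$ and the numbers $M,\sigma,K$ are fixed, and $n\to\infty$. The design $z$ may depend on $n$ in any way. Constants $c,c_0,c_1$ depend only on the fixed quantities, while $c_\epsilon$ may also depend on $\epsilon$. Note that $nr=r^{-1/2s}\to\infty$.

**3.1. Counting eigenvalues.** Given a probability measure $Q$ with finite support and an integer $m\ge1$, take as *knots* the points $l/m$, $0\le l\le m$, and the $l/m$-quantiles of $Q$, $0<l<m$. There are at most $2m$ knots. The open intervals between them are called *cells*. Each cell has length and $Q$-mass at most $1/m$.

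If each of $u,\dots,u^{(s-1)}$ has a zero in the closure of a cell $C$, repeated integration gives

$$\sup_C u^2\le m^{1-2s}\int_C|u^{(s)}|^2. \tag{3.1}$$

Let $\mathcal H_C$ consist of the functions in $H^s(C)$ that vanish at both endpoints together with their first $s-1$ derivatives, extended by zero. Let $\mathcal H^0$ be the direct sum of these spaces. Let $\mathcal H^+$ consist of the functions that are in $H^s$ on each cell and arbitrary at the knots, with $I_s^2$ computed cell by cell. Then $\mathcal H^0\subset H^s[0,1]\subset\mathcal H^+$, and $\mathcal H^0$ has codimension at most $6sm$ in $\mathcal H^+$. By the min–max principle, the corresponding counting functions satisfy

$$N^0\le N_Q\le N^+\le N^0+6sm. \tag{3.2}$$

Put $\mathrm{df}_Q(\theta)=\sum_j(1+\theta\mu_j)^{-1}$.

**Lemma 3.1.** *If $Q$ has finite support and total mass $q$, then*

$$N_Q(x)\le6s\big(1+(qx)^{1/2s}\big),\qquad \mathrm{df}_Q(\theta)\le10s\big(1+(q/\theta)^{1/2s}\big). \tag{3.3}$$

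*If $z'\in\mathcal B(z,k)$, then*

$$|S_{Q_z}(\theta)-S_{Q_{z'}}(\theta)|\le20s\Big(1+\Big(\frac{k}{n\theta}\Big)^{1/2s}\Big). \tag{3.4}$$

**Proof.** By scaling, take $q=1$. From (3.1), $N^0(m^{2s})=0$. The first bound follows from (3.2) with $m=\lceil x^{1/2s}\rceil$. The second follows from $\mathrm{df}_Q(\theta)=\int_0^\infty N_Q(x/\theta)(1+x)^{-2}dx$.

Summing the diagonal entries of the spline smoother gives

$$\mathrm{df}_Q(\theta)=\int\sup_g\frac{g(x)^2}{\|g\|_Q^2+\theta I_s^2(g)}\,dQ(x).$$

The integrand decreases in $Q$, so $\mathrm{df}_Q$ is subadditive in $Q$. Each $\mu_j$ also decreases in $Q$. Therefore

$$0\le S_{Q_0+Q_1}-S_{Q_0}\le2(\mathrm{df}_{Q_0+Q_1}-\mathrm{df}_{Q_0})\le2\,\mathrm{df}_{Q_1}.$$

Apply this to both designs, with $Q_0$ their common part. □

After rescaling, (3.3) applies to $H^s(C)$ and any finitely supported measure $Q'$ on a cell, with $q=Q'(C)m^{1-2s}$. Taking $\theta=r$ in (3.3) also shows that $R_S(z)\le c_0r$ for all $z$.

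**3.2. A neighbourhood of a given design.** This is the main result.

**Theorem 3.2.** *Suppose that $kr\to\infty$ and $k/n\to0$. Then, uniformly in $z$,*

$$\inf_{\mathrm{pen}\ \mathrm{quadratic}}\bar R(\mathrm{pen},z,k)=R_S(z)+o(r).$$

*A multiple of $I_s^2$ attains the infimum up to $o(r)$.*

Around the equidistant design, the ratio in (1.2) is thus the exact price of using a single quadratic penalty. For the proof we add up Lemma 2.2 over the cells.

**Lemma 3.3.** *For each $\epsilon\in(0,1)$ there are $\ell$ and $n_0$, depending only on $\epsilon$ and $s$, with the following property. Let $n\ge n_0$, and let $z$ have at least $\ell/r$ entries equal to $0$. If a quadratic penalty has $b\le\beta$ throughout $\mathcal B(z,\ell/r)$, then*

$$\operatorname{tr}A_Q^2\ge S_Q(\theta)-c\epsilon nr,\qquad\text{where }\theta=(2+\epsilon)^2\beta+\epsilon r.$$

**Proof.** Take $m=\lceil\epsilon nr\rceil$, $T=\lceil\epsilon^{-2}\rceil$ and $\ell=T/\epsilon$. Then $Tn_C\le\ell/r$, so Lemma 2.2 applies to every cell, with $x_0=0$. By (3.3), the number of $j$ with $\theta\mu_j^C<T$ is at most

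$$D_0=6s\big(1+\epsilon^{-1}(T/\epsilon)^{1/2s}\big).$$

Let $D=\lceil D_0(1+T/\epsilon)^2\rceil$, and take $n$ so large that $2D^2T/n\le\epsilon r$.

With $\phi(x)=(1+x)^{-2}1\{x<T\}$, we claim that

$$\operatorname{tr}A_C^2\ge\sum_{j\ge2}\phi(\theta\mu_j^C).$$

If $p_{D+1}^C\le T/\epsilon$, the left side is at least $D_0$ and the claim holds. Otherwise Lemma 2.2 gives $\min(p_j^C,T)\le\theta\mu_{j+1}^C$ for $j<D$. Thus $p_j^C\le\theta\mu_{j+1}^C$ whenever the latter is below $T$, which again proves the claim.

Discarding the entries of $A_Q$ outside these blocks, and using (3.2), we obtain

$$\operatorname{tr}A_Q^2\ge\sum_C\operatorname{tr}A_C^2\ge\sum_j\phi(\theta\mu_j)-8sm\ge S_Q(\theta)-\frac{\mathrm{df}_Q(\theta)}T-8sm.$$

Both subtracted terms are at most $c\epsilon nr$. □

**Proof of Theorem 3.2.** Fix $\epsilon\in(0,1)$. By (3.4),

$$S_{Q_{z'}}(\theta)=S_{Q_z}(\theta)+o(nr)\quad\text{uniformly in }z'\in\mathcal B(z,k)\text{ and }\theta\ge\epsilon r. \tag{3.5}$$

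Take a near minimizer in the definition of $R_S(z)$, and let $\theta$ exceed it by $\epsilon r$. By (1.1), Theorem 2.1 and (3.5), the penalty $\theta I_s^2$ has $\bar R\le R_S(z)+c\epsilon r$ for large $n$.

For the lower bound, we may assume that the penalty has $\bar R\le c_0r$. We need one design at which bias and variance are both large. Obtain $z^0$ from $z$ by setting $\lfloor k/2\rfloor$ entries equal to $0$. Let $\beta_l$ be the supremum of $b$ over $\mathcal B(z^0,l\ell/r)$, and put $l_0=\lceil c_0/(M^2\epsilon)\rceil$. For large $n$ we have $(l_0+1)\ell/r\le\lfloor k/2\rfloor$, so that

$$0\le\beta_0\le\dots\le\beta_{l_0+1}\le c_0r/M^2.$$

Hence $\beta_{l+1}\le\beta_l+\epsilon r$ for some $l\le l_0$. Choose $z^*\in\mathcal B(z^0,l\ell/r)$ with $b(Q_{z^*})\ge\beta_{l+1}-2\epsilon r$.

This design still has at least $\ell/r$ entries equal to $0$. Lemma 3.3 therefore applies to it with $\beta=\beta_{l+1}$, and the resulting $\theta$ satisfies $\theta/4\le b(Q_{z^*})+c\epsilon r$. By (1.1) and (3.5),

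$$\bar R\ge R(\mathrm{pen},z^*)\ge\frac{M^2\theta}4+\frac{\sigma^2}nS_{Q_z}(\theta)-c\epsilon r-o(r)\ge R_S(z)-c\epsilon r-o(r).$$

Since $\epsilon$ was arbitrary, the theorem follows. □

**3.3. All designs.** Define

$$\omega_s=\sup_{Q,\theta}\ \theta^{1/2s}\big(S_Q(\theta)-2s\big),\qquad F(\tau)=\frac{M^2\tau}4+\sigma^2\omega_s\tau^{-1/2s},$$

where the supremum is over $\theta>0$ and probability measures with finite support.

**Corollary 3.4.** *We have $0<\omega_s<\infty$. If $\tau_*$ minimizes $F$, then*

$$\inf_{\mathrm{pen}\ \mathrm{quadratic}}\ \sup_{z\in[0,1]^n}R(\mathrm{pen},z)\sim F(\tau_*)\,r,$$

*and the penalty $\tau_*rI_s^2$ has $R\le F(\tau_*)r+2s\sigma^2/n$ for every $n$ and $z$.*

**Proof.** Positivity is seen by taking more than $2s$ atoms and a small $\theta$. We next show that, for each $\tau>0$,

$$\sup_z S_{Q_z}(\tau r)/(nr)\to\omega_s\tau^{-1/2s}. \tag{3.6}$$

The upper bound is immediate from the definition. For the lower bound, fix $Q_0$ and $\theta_0$, and put $l=\lfloor(\theta_0/\tau r)^{1/2s}\rfloor$. Let $Q^{(l)}$ consist of $l$ adjacent copies of $Q_0$, each scaled to length and mass $1/l$. Test functions that vanish to order $s$ at the ends of each copy show that

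$$S_{Q^{(l)}}(\tau r)\ge l\,(S_{Q_0}(\theta_0)-2s).$$

As $l=o(n)$, rounding the multiplicities gives a design with $Q_z\ge(1-o(1))Q^{(l)}$. This proves (3.6). With (3.3), it also proves $\omega_s<\infty$. The stated risk bound follows from (1.1) and Theorem 2.1.

The function $F_z(\tau)=M^2\tau/4+\sigma^2S_{Q_z}(\tau r)/(nr)$ is convex and at most $F(\tau)+o(1)$. By (3.6), we can choose designs with $F_z(\tau_*)\to F(\tau_*)$. Comparing difference quotients on both sides of $\tau_*$ gives $F_z'(\tau_*)\to F'(\tau_*)=0$. Since also $F_z(\tau)\ge M^2\tau/4$, we get $R_S(z)/r=\inf F_z\to F(\tau_*)$. Now apply Theorem 3.2 at these designs. □

**3.4. Quadratic penalties that attain Pinsker's constant.** The gain in (1.2) over the spline is a few percent. The next result shows that the accompanying loss at nearby designs is unbounded.

**Theorem 3.5.** *Let $z$ be equidistant and $kr\to\infty$. If a sequence of quadratic penalties has $R(\mathrm{pen},z)\sim R_L(z)$, then $\bar R(\mathrm{pen},z,k)/r\to\infty$.*

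**Proof.** Write $A=A_Q$ and $b=b(Q)$. Fix a small $\epsilon$ and take $m=\lceil\epsilon nr\rceil$. Consider the eigenfunctions $u$ of all the spaces $\mathcal H_C$. They are orthonormal in $L_2(Q)$, with $I_s^2(u)$ equal to the eigenvalue, and $\langle u,Au\rangle_Q\ge(1-\sqrt b\,I_s(u))_+$. By (3.2),

$$\operatorname{tr}A^2\ge L_Q(4b)-6sm+\Sigma,\qquad \Sigma=\sum_{u:\ bI_s^2(u)\ge1}\langle u,Au\rangle_Q^2.$$

The hypothesis and (1.1) give $\Sigma\le7s\epsilon nr$ for large $n$. They also give $L_Q(4b)\le c\,nr$, so $b\ge c_1r$ for some $c_1>0$ by Theorem 1.1.

By that theorem and (3.2), there is a $\Lambda$, independent of $\epsilon$, such that at least $nr$ eigenfunctions have $1/b\le I_s^2(u)\le\Lambda/r$. One of them, supported in a cell $C$, has $\langle u,Au\rangle_Q\le\sqrt{7s\epsilon}$. Put $T=\lfloor1/(6\sqrt{7s\epsilon})\rfloor$.

All but $o(n)$ indices $i$ satisfy $z_i\notin C$ and $A_{ii}\le1/4$. Choose among them a uniformly random set $\Omega$ of size $(T-1)n_C=O(1/r)$. The expected sum of squares of the off-diagonal entries of $A_{\Omega\Omega}$ is $O((|\Omega|/n)^2\operatorname{tr}A^2)=o(1)$. We can therefore fix $\Omega$ with $\|A_{\Omega\Omega}\|\le1/2$.

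The minimum of the penalized criterion for data $y$ is $\langle y,(1-A)y\rangle_Q$. Deleting the terms in $\Omega$ amounts to minimizing this over $y_\Omega$. So the smoother after deletion is

$$\tilde A=A_{\Omega^c\Omega^c}+A_{\Omega^c\Omega}(1-A_{\Omega\Omega})^{-1}A_{\Omega\Omega^c},$$

and $\langle u,\tilde Au\rangle_Q\le\langle u,Au\rangle_Q+2\|Au\|_Q^2\le3\langle u,Au\rangle_Q\le1/(2T)$.

Use the deleted observations to raise every multiplicity in $C$ to $T$. The new design lies in $\mathcal B(z,k)$ for large $n$; call its measure $Q'$. Writing $\tilde A_C=(1+\tilde P_C)^{-1}$ as in (2.2), the new diagonal block is $A_C'=T(T+\tilde P_C)^{-1}\le T\tilde A_C$. Thus $\langle u,A_C'u\rangle_Q\le1/2$, and $\|u-A_{Q'}u\|_{Q'}^2\ge T/4$. Hence $b(Q')\ge Tr/(4\Lambda)$, and $T\to\infty$ as $\epsilon\to0$. □

**3.5. Small neighbourhoods and convex penalties.** Theorem 3.2 needs both the lower bound on $k$ and the restriction to quadratic penalties.

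**Theorem 3.6.** *Uniformly in $z$, the following hold.*

*(i) If $kr\to0$, then $\inf_{\mathrm{pen}\ \mathrm{quadratic}}\bar R(\mathrm{pen},z,k)=R_L(z)+o(r)$.*

*(ii) If $k/n\to0$, there is a convex $\mathrm{pen}^2$ with $\bar R(\mathrm{pen},z,k)\le R_L(z)+o(r)$.*

The convex penalty uses Pinsker's weights in each cell, but allows a move towards the Sobolev weights at a price.

**Proof.** The lower bound in (i) follows from Theorem 1.1. For the upper bounds, assume $k\ge1$ and fix $\epsilon\in(0,1)$. Choose $\theta\in[\epsilon r,cr]$ with

$$M^2\theta/4+\sigma^2L_Q(\theta)/n\le R_L(z)+c\epsilon r.$$

Form the cells of $Q=Q_z$ with $m=\lceil\epsilon nr\rceil$. Our penalties are sums over cells. They leave the values at the knots free, which adds at most $2m\sigma^2/n$ to the risk. Let $Q'$ belong to the design $z'\in\mathcal B(z,k)$ that is actually used.

*The penalty on a cell.* Write $g\in H^s(C)$ as $p+h$, where $p$ is its Taylor polynomial of degree $s-1$ at the left endpoint. The functions $h$ form a Hilbert space with norm $|h|^2=\theta\int_C|h^{(s)}|^2$. Define an operator $U$ on it by

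$$\langle h,Uh\rangle=\min_{\deg p<s}\int_C(h-p)^2\,dQ,$$

and define $U'$ likewise from $Q'$. The nonzero eigenvalues of $U$ are the numbers $1/(\theta\mu)$, where $\mu$ runs over the positive finite eigenvalues for $H^s(C)$ and $Q|_C$.

Let $\gamma(\nu)=(2\sqrt\nu-1)_+/\nu$, with $\gamma(0)=0$. Then $0\le\gamma\le1$. Put $\Gamma_\eta=(1-\eta)\gamma(U)+\eta$ and

$$J_C(p+h)=\min_{0\le\eta\le1}\Big\{\langle h,\Gamma_\eta^{-1}h\rangle+\frac{\kappa\eta}n\Big\}, \tag{3.7}$$

where $\kappa$ will depend on $\epsilon$. Here $\langle h,\Gamma_\eta^{-1}h\rangle$ means $\sup_f\{2\langle f,h\rangle-\langle f,\Gamma_\eta f\rangle\}$, which is jointly convex in $(h,\eta)$. Thus $J_C$ is convex, and

$$|h|^2\le J_C(p+h)\le|h|^2+\kappa/n. \tag{3.8}$$

For (ii) we use $\sum_CJ_C$. For (i) we use the quadratic penalty obtained by fixing $\eta=0$.

In what follows, $\|\cdot\|$ applied to a function is the norm of $L_2(Q'|_C)$. Let $\Pi$ be the projection in that space onto the polynomials of degree below $s$. Put $Xh=(1-\Pi)h$, so that $X^*X=U'$. For fixed $\eta$ the fit is $B_\eta Y$, where

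$$1-B_\eta=(1+X\Gamma_\eta X^*)^{-1}(1-\Pi).$$

Here $0\le B_\eta\le B_1\le1$, and $B_1$ is the spline smoother on $C$. The fit under (3.7) is $B_{\hat\eta}Y$, where $\hat\eta$ is the smallest minimizer of the convex function $n\langle Y,(1-B_\eta)Y\rangle+\kappa\eta$.

Write $g_0=p_0+h_0$, $a^2=n|h_0|^2/4$ and $Z=n\langle W,B_1W\rangle$. The sum of $a^2$ over the cells is at most $nM^2\theta/4$. For all $\eta$ we have $n\|B_\eta W\|^2\le Z$. Diagonalizing $B_1$, and using the fourth moments and (3.3), gives

$$(\mathbf EZ^2)^{1/2}\le c\operatorname{tr}B_1\le c_\epsilon(1+mQ'(C)). \tag{3.9}$$

*Good cells.* Call $C$ good if $|Q'-Q|(C)\le\delta/m$, where $\delta=2mk/n$ in case (i) and $\delta=\sqrt{k/n}$ in case (ii). In both cases $\delta\to0$. In case (i) all cells are good. In case (ii) at most $2\delta m$ cells are not good, and their total $Q'$-mass tends to zero.

The minimizing $p$ in the definition of $U$ can be chosen so that $h-p$ has $s$ zeros in $C$. If $Q|_C$ has at most $s$ atoms, interpolate. Otherwise, fewer than $s$ zeros would give a polynomial of degree below $s$ with the same sign changes as $h-p$, contradicting orthogonality. The same holds for $U'$. Rolle's theorem and (3.1) now give

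$$\|U\|\le c_\epsilon,\qquad\|U'-U\|\le|Q'-Q|(C)\,m^{1-2s}/\theta\le c_\epsilon\delta$$

in a good cell.

The map $h_0\mapsto(1-B_\eta)g_0$ has the same norm as $(1+U'^{1/2}\Gamma_\eta U'^{1/2})^{-1}U'^{1/2}$. When $U'=U$, this norm is at most $1/2$, because $1+\gamma(\nu)\nu\ge2\sqrt\nu$. Since $\|U'^{1/2}-U^{1/2}\|\le\|U'-U\|^{1/2}$, we obtain

$$n\|(1-B_\eta)g_0\|^2\le(1+o(1))a^2, \tag{3.10}$$

uniformly in $\eta$ and in good cells.

Let $L_C$ be the analogue of $L_Q(\theta)$ for $H^s(C)$ and $Q|_C$. By (3.3), $\Gamma_0$ has rank at most $c_\epsilon$. Comparing the eigenvalues of $\Gamma_0^{1/2}U'\Gamma_0^{1/2}$ and $\Gamma_0^{1/2}U\Gamma_0^{1/2}$ therefore gives $\operatorname{tr}B_0^2\le L_C+s+o(1)$. For large $n$, then,

$$n\mathbf E\|B_0Y-g_0\|^2\le(1+3\epsilon)a^2+\sigma^2L_C+c. \tag{3.11}$$

By (3.2), $\sum_CL_C\le L_Q(\theta)+6sm$. Summing (3.11) bounds the risk by $R_L(z)+c\epsilon r$, which proves (i).

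We claim that in a good cell (3.11) also holds for $\hat g=B_{\hat\eta}Y$. By (3.10),

$$n\|\hat g-g_0\|^2\le(1+2\epsilon)a^2+(1+1/\epsilon)Z. \tag{3.12}$$

With (3.9), this proves the claim when $a$ exceeds some $a_0(\epsilon)$, which does not depend on $\kappa$.

Suppose that $a\le a_0$. The derivative at $\eta=0$ of the function defining $\hat\eta$ is at least $\kappa-n|f|^2$, where $f=X^*(1-B_0)Y$. Moreover,

$$n\mathbf E|f|^2\le4\|U'\|^2a_0^2+\sigma^2\operatorname{tr}U'\le c_\epsilon,$$

since $\operatorname{tr}U'\le(1+\|U'\|)\operatorname{tr}B_1$. Hence $\mathbf P(\hat\eta\ne0)\le c_\epsilon/\kappa$. By (3.9), (3.12) and Cauchy–Schwarz, this event contributes at most $c_\epsilon/\sqrt\kappa$ to $n\mathbf E\|\hat g-g_0\|^2$. Choosing $\kappa$ to make this at most $1$ proves the claim.

*The other cells.* By (3.8), $\hat g$ minimizes the spline criterion up to $\kappa/n$, so $n\|\hat g-B_1Y\|^2\le\kappa$. With Theorem 2.1 this gives $\sqrt n\|\hat g-g_0\|\le a+\sqrt Z+\sqrt\kappa$. Therefore

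$$n\mathbf E\|\hat g-g_0\|^2\le(1+\epsilon)a^2+c_\epsilon(1+mQ'(C)).$$

Over the cells that are not good, the last terms sum to $o(m)$. The total risk is again at most $R_L(z)+c\epsilon r$ for large $n$. Letting $\epsilon$ decrease slowly with $n$ proves (ii). □

**4. Conclusion.** Quadratic penalties include kernel ridge regression with any kernel, and the posterior mean under any centered Gaussian process prior (Kimeldorf and Wahba (1970)). Theorem 3.2 thus identifies the best kernel for a Sobolev ball when the design is only approximately known. It also shows what the comparison in van de Geer (2001) depends on. Nussbaum's weights are better at the design they were computed for, while the Sobolev penalty is the best quadratic choice when the bound must hold for every design.

The gap between the smoothing spline and the linear minimax estimator at a given design is known; see Speckman (1985) and Carter, Eagleson and Silverman (1992). The new point is that, under perturbation, the spline's constant is a lower bound for all quadratic penalties. Smoothing splines also have an exact minimax property for estimating a single linear functional (Li (1982)), which concerns a different loss and a different amount of smoothing. Risk bounds up to constants for kernel methods are given, for example, by Dicker, Foster and Hsu (2016), and for mismatched Matérn kernels by Sanz-Alonso (2026).

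Several of our tools are classical. Inequality (3.2) is Dirichlet–Neumann bracketing, and the partition is in the spirit of Birman and Solomjak (1967). Rounding at a vertex of a polytope is familiar from discrepancy theory (Beck and Fiala (1981)). The neighbourhoods $\mathcal B(z,k)$ are modelled on the contamination neighbourhoods of Huber (1964). The penalty (3.7) borrows van de Geer's device of minimizing over a tuning parameter that carries its own price.

We have taken $s$, $M$ and $\sigma$ as known, and we have not evaluated $\omega_s$. The boundary case $k\asymp n^{2s/(2s+1)}$ remains open, as does the best constant for convex penalties over the class of all designs.
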